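# Optimal Coresets for Sparse Gaussian Dependency Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In many graphical models, each variable depends on only a few others. Does this make the training data easier to compress? Molina, Munteanu and Kersting proved that Gaussian dependency networks (DNs) on $d$ variables have $\varepsilon$-coresets of size $O(d\log(d/\varepsilon)/\varepsilon^2)$, and spectral sparsification lowers this to $O(d/\varepsilon^2)$. We show that for a given network of in-degree at most $k$, the optimal worst-case size is $\Theta(d\cdot\min\{\varepsilon^{-2},\sqrt k/\varepsilon,k^2,d\})$, for all $d$, $k$ and $\varepsilon$. Structure learning needs one coreset that serves all such networks at once. For $\varepsilon\le1/\sqrt k$ we construct one of size $O(\frac d\varepsilon\sqrt{k\ln(e/(k\varepsilon^2))})$, with no assumption on the data and no $\log d$ factor. Together with the bound $d^2$, this is optimal whenever $\varepsilon\ge 2^{-k}$. For constant $k$ we remove the logarithm and obtain the optimal size $O(d\min\{1/\varepsilon,d\})$.

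## 1 Introduction

Fitting a graphical model to a large data set is expensive, especially when many candidate structures have to be compared. One remedy is to fit the models to a *coreset*, a small weighted subset of the observations on which every candidate has nearly its original loss. Molina et al. (2017) brought this idea to dependency networks (Heckerman et al., 2000). Their main theorem gives Gaussian DNs on $d$ variables coresets of size $O(d\log(d/\varepsilon)/\varepsilon^2)$, through a subspace embedding for the column space of the data.

Two known tools improve their bound. The theorem of Batson et al. (2012), applied to regression by Boutsidis et al. (2013), gives size $O(d/\varepsilon^2)$. Carathéodory's theorem gives exact coresets of size $O(d^2)$ (see Maalouf et al., 2019), or $O(dk^2)$ for a fixed graph of in-degree $k$. These are the best bounds we are aware of. Sparsity is known to help oblivious sketches, which mix observations rather than select them (Mai et al., 2023). It also helps sampling when the columns are bounded and well conditioned (Dai and Temlyakov, 2021). Sizes nearly linear in $1/\varepsilon$ are known for individual queries to graph Laplacians (Chu et al., 2018; Lau et al., 2025) and for kernel density estimates (Phillips and Tai, 2020).

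We show that sparse DNs have smaller coresets on arbitrary data. Let $N$ be the optimal worst-case size for a given graph of in-degree at most $k$. We prove that

$$N=\Theta\Big(d\cdot\min\Big\{\frac1{\varepsilon^2},\ \frac{\sqrt k}{\varepsilon},\ k^2,\ d\Big\}\Big).\tag{1}$$

The second upper bound is new, and the matching lower bound shows that there is no further regime.

The coreset of Molina et al. does not depend on the graph, which makes it useful for structure learning. This property can be kept at little cost. Let $N^*$ be the optimal size of a single coreset for all graphs of in-degree at most $k$. If $\varepsilon\ge1/\sqrt k$, then $N^*=\Theta(d/\varepsilon^2)$, so spectral sparsification cannot be beaten. For $k\ge2$ and $\varepsilon\le1/\sqrt k$, put $\Lambda=\ln(e/(k\varepsilon^2))$. We prove, with absolute constants $c,C>0$, that

$$c\,d\min\Big\{\frac{\sqrt{k\min\{\Lambda,k\}}}{\varepsilon},\,d\Big\}\ \le\ N^*\ \le\ C\,d\min\Big\{\frac{\sqrt{k\min\{\Lambda,k^2\}}}{\varepsilon},\,d\Big\}.\tag{2}$$

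The two sides match for all $\varepsilon\ge2^{-k}$, and for all $\varepsilon$ if $k$ is constant. In the remaining range we leave a gap of at most $O(\Lambda^{1/4})$. A union bound over the parent sets would cost $\log(d/k)$ in place of $\Lambda$. Avoiding this for arbitrarily ill-conditioned data is the main difficulty.

After fixing notation for DNs, we construct the coresets and prove the lower bounds. We then explain why constant in-degree needs no logarithm, and illustrate the gains.

## 2 Dependency Networks

Let $X\in\mathbb R^{n\times d}$ be a data matrix with rows $X_l$ and columns $X^{(i)}$. Let $\mathcal G$ be a digraph on $[d]$ without loops, in which node $i$ has parent set $\mathrm{pa}_i$. Cycles are allowed. A Gaussian DN on $\mathcal G$ regresses each variable on its parents. For weights $w\in\mathbb R^n_{\ge0}$, write $\|y\|_w^2=\sum_l w_ly_l^2$. Maximizing the weighted pseudo-likelihood amounts to minimizing

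$$f_{\mathcal G}(w,\gamma)=\sum_{i=1}^d\big\|X^{\mathrm{pa}_i}\gamma^{(i)}-X^{(i)}\big\|_w^2,\qquad \gamma^{(i)}\in\mathbb R^{\mathrm{pa}_i}.$$

The *size* of $w$ is its number of nonzero entries.

**Definition 1 ($\varepsilon$-coreset).** A weight vector $w$ is an $\varepsilon$-coreset for $\mathcal G$ if $|f_{\mathcal G}(w,\gamma)-f_{\mathcal G}(\mathbf 1,\gamma)|\le\varepsilon f_{\mathcal G}(\mathbf 1,\gamma)$ for all $\gamma$.

Throughout, $1\le k<d$, $0<\varepsilon<1$ and $\kappa=k+1$. Let $N=N(d,k,\varepsilon)$ be the least $m$ such that every $X$ with $d$ columns and every $\mathcal G$ of in-degree at most $k$ admit an $\varepsilon$-coreset of size at most $m$. Define $N^*=N^*(d,k,\varepsilon)$ in the same way, but require one $w$ to work for all such graphs. Clearly $N\le N^*$.

## 3 Core Dependency Networks of Bounded In-Degree

A sparse DN evaluates only sparse combinations of the columns, so it needs less than a subspace embedding.

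**Definition 2 ($(\mathcal F,\varepsilon)$-embedding).** Let $\mathcal F$ be a nonempty family of subsets of $[d]$. Call $v\in\mathbb R^d$ *admissible* if its support lies in a member of $\mathcal F$. A weight vector $w$ is an $(\mathcal F,\varepsilon)$-embedding if $|\|Xv\|_w^2-\|Xv\|^2|\le\varepsilon\|Xv\|^2$ for all admissible $v$.

**Lemma 3.**

(a) Every $(\{\mathrm{pa}_i\cup\{i\}:i\in[d]\},\varepsilon)$-embedding is an $\varepsilon$-coreset for $\mathcal G$.

(b) Every $\varepsilon$-coreset for $\mathcal G$ is a $(\{\mathrm{pa}_i:i\in[d]\},\varepsilon)$-embedding.

*Proof.* Part (a) is the argument of Molina et al.: the $i$th term of the loss equals $\|Xv\|_w^2$ for some $v$ supported on $\mathrm{pa}_i\cup\{i\}$. For (b), let $v$ be supported on $\mathrm{pa}_i$. Set $\gamma^{(i)}=\lambda v$ and all other parameters to zero, divide the coreset inequality by $\lambda^2$, and let $\lambda\to\infty$. ∎

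We use two known facts.

- **(F1)** Every $X$ has weights of size $O(\operatorname{rank}(X)/\varepsilon^2)$ that preserve $\|Xv\|^2$ within $1\pm\varepsilon$ for all $v\in\mathbb R^d$ (Batson et al., 2012).
- **(F2)** By Carathéodory's theorem for cones, any $M$ entries of $X^TX=\sum_lX_l^TX_l$ are reproduced exactly by weights of size at most $M$. Hence there is an $(\mathcal F,0)$-embedding of size at most $\min\{d^2,\sum_{S\in\mathcal F}|S|^2\}$.

To get below these bounds, we remove rows in rounds of partial coloring, following Reis and Rothvoss (2020). Call $z\in[-1,1]^n$ an *$(\alpha,\delta)$-coloring* of $X$ for $\mathcal F$ if at least $\alpha n$ of its entries are $\pm1$ and

$$\Big|\sum_l z_l(Xv)_l^2\Big|\le\delta\|Xv\|^2\quad\text{for all admissible }v.$$

**Lemma 4.** Let $0<\alpha\le1$ and $m\ge1$, and let $\sqrt n\,\delta(n)$ be positive and nonincreasing on $[m,\infty)$. Suppose that every $n\times d$ matrix with $m<n\le d^2$ has an $(\alpha,\delta(n))$-coloring for $\mathcal F$. If $\delta(m)\le\alpha\varepsilon/8$, then every $X$ has an $(\mathcal F,\varepsilon)$-embedding of size at most $m$.

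*Proof.* Start with exact weights $w$ of size at most $d^2$, given by (F2). While the size exceeds $m$, take a coloring $z$ of the matrix with rows $\sqrt{w_l}X_l$, $w_l>0$. After possibly negating $z$, at least an $\alpha/2$ fraction of its entries equal $-1$. Replace $w_l$ by $w_l(1+z_l)$.

Each round multiplies the size by at most $1-\alpha/2$. Counting backwards from the last round, the errors of all rounds sum to at most

$$\delta(m)\sum_{j\ge0}(1-\alpha/2)^{j/2}\le4\delta(m)/\alpha\le\varepsilon/2.$$

So for admissible $v$, the value $\|Xv\|_w^2$ changes in total by a factor in $[1-\varepsilon/2,e^{\varepsilon/2}]\subseteq[1-\varepsilon,1+\varepsilon]$. ∎

It remains to find colorings, and we may assume $X\ne0$. Write $X=UA$, where $U\in\mathbb R^{n\times\rho}$ has orthonormal columns and $\rho=\operatorname{rank}(X)\le d$. Let $u_l\in\mathbb R^\rho$ be the rows of $U$, so that $\sum_lu_lu_l^T=I$. Let $a_i$ be the columns of $A$. Define

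$$V_S=\operatorname{span}\{a_i:i\in S\},\qquad \mathcal A(Y)=(u_l^TYu_l)_{l\in[n]}\quad(Y\in\mathbb R^{\rho\times\rho}),$$

$$\mathcal C=\operatorname{conv}\{\pm xx^T:\ x\in V_S,\ S\in\mathcal F,\ \|x\|\le1\}.$$

The error condition for a coloring now reads $|\langle z,\mathcal A(Y)\rangle|\le\delta$ for all $Y\in\mathcal C$.

Our plan is to approximate $\mathcal A(\mathcal C)$ by a set with few sign patterns. Approximating the polar body to obtain partial colorings is also the approach of Dadush et al. (2022). For the rest of this section, $\alpha=1/100$. The first step discards large singular directions using a trace bound, as in Bansal et al. (2023) and Lau et al. (2025).

**Lemma 5.** There is a subspace $W\subseteq\mathbb R^n$ of dimension at most $\alpha n$ such that, for every matrix $Z$, the $\ell_1$-distance from $\mathcal A(Z)$ to $W$ is at most $\frac{2d}{\alpha\sqrt n}\|Z\|_F$.

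*Proof.* Let $\sigma=2d/(\alpha n)$ and $J=\{l:\|u_l\|^2>\sigma\}$. Since $\sum_l\|u_l\|^2\le d$, we have $|J|\le\alpha n/2$. Let $\mathcal A'$ be $\mathcal A$ with the output coordinates in $J$ set to zero. Its squared Hilbert–Schmidt norm is $\sum_{l\notin J}\|u_l\|^4\le\sigma d$. Hence at most $d/\sigma=\alpha n/2$ of its singular values exceed $\sigma$.

Let $W$ be spanned by the corresponding left singular vectors and by the $e_l$, $l\in J$. The Euclidean distance from $\mathcal A(Z)$ to $W$ is at most $\sigma\|Z\|_F$. Passing to $\ell_1$ costs a factor $\sqrt n$. ∎

For integers $q,t\ge1$, let $\mathcal M_{q,t}$ be the union of all the sets

$$\mathcal A\Big(\sum_{c=1}^qy_c{y'_c}^T\Big)+W,\qquad y_c,y_c'\in V_{S_c},$$

where each $S_c$ is a union of $t$ members of $\mathcal F$, repetitions allowed. This set is closed under scalar multiplication.

The next lemma combines Maurey's sampling argument (Pisier, 1981) with randomly signed buckets, as in CountSketch (Charikar et al., 2004). Only the union of the supports in each bucket has to be specified. This is what avoids the factor $\log d$.

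**Lemma 6.** For every $Y\in\mathcal C$, some point of $\mathcal M_{q,t}$ is within $\ell_1$-distance

$$\Delta=\frac{2d}{\alpha\sqrt{nqt}}+\sqrt{\frac{2(t-1)}{qt}}$$

of $\mathcal A(Y)$.

*Proof.* Write $Y=\mathbb E[\theta xx^T]$, where $\theta=\pm1$, $\|x\|\le1$, and $x$ always lies in some $V_S$ with $S\in\mathcal F$. For $c\in[q]$ and $j\in[t]$, draw independent copies $(\theta_{cj},x_{cj})$ and independent uniform signs $\chi_{cj}$. Set

$$y_c=\frac1{qt}\sum_j\chi_{cj}\theta_{cj}x_{cj},\qquad y_c'=\sum_j\chi_{cj}x_{cj}.$$

Then $\sum_cy_c{y_c'}^T=\bar Y+R$, where $\bar Y=\frac1{qt}\sum_{c,j}\theta_{cj}x_{cj}x_{cj}^T$ and $R$ collects the cross terms.

By independence, $\mathbb E\|Y-\bar Y\|_F^2\le1/(qt)$. By Lemma 5, the expected $\ell_1$-distance from $\mathcal A(Y-\bar Y)$ to $W$ is therefore at most the first term of $\Delta$.

For the cross terms, we have

$$u_l^TRu_l=\frac1{qt}\sum_c\sum_{j<j'}\chi_{cj}\chi_{cj'}(\theta_{cj}+\theta_{cj'})\langle u_l,x_{cj}\rangle\langle u_l,x_{cj'}\rangle .$$

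The summands are centered and uncorrelated. With $\mu_l=\mathbb E\langle u_l,x\rangle^2$, this gives

$$\mathbb E(u_l^TRu_l)^2\le\frac{4q\binom t2}{(qt)^2}\,\mu_l^2=\frac{2(t-1)}{qt}\,\mu_l^2 .$$

Since $\sum_l\mu_l=\mathbb E\|x\|^2\le1$, the expectation of $\|\mathcal A(R)\|_1$ is at most the second term of $\Delta$. So for some outcome, $\mathcal A(Y)$ is within $\ell_1$-distance $\Delta$ of $\mathcal A(\bar Y+R)+W$. ∎

We obtain the coloring by maximizing a random linear function, as Eldan and Singh (2014) do. Because $\mathcal M_{q,t}$ is parametrized by quadratic polynomials, we can analyze this step by counting sign patterns. We use Warren's (1968) bound in the form given by Goldberg and Jerrum (1995): if $n\ge p\ge1$, then $n$ real polynomials of degree at most $D$ in $p$ variables realize at most $(8eDn/p)^p$ sign vectors in $\{-1,0,1\}^n$.

**Lemma 7.** Let all members of $\mathcal F$ have size at most $\kappa$, and let $n\ge100$. Suppose that $2qt\kappa\le\alpha n$ and that there are at most $e^{\alpha n}$ possible multisets $\{S_1,\dots,S_q\}$. Then $X$ has an $(\alpha,\Delta/\alpha)$-coloring for $\mathcal F$.

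*Proof.* Let $\delta=\Delta/\alpha$ and

$$K=\{z:|\langle z,\mathcal A(Y)\rangle|\le\delta\text{ for all }Y\in\mathcal C\}.$$

The set $\mathcal A(\mathcal C)$ is compact, convex and symmetric, so the polar of $K$ is $\mathcal A(\mathcal C)/\delta$. For each $\xi\in\{\pm1\}^n$, pick a maximizer $z$ of $\langle\xi,z\rangle$ over $K\cap[-1,1]^n$. Call $\xi$ *bad* if fewer than $\alpha n$ entries of $z$ are $\pm1$. It suffices to show that some $\xi$ is not bad.

Both $K$ and the cube contain $0$ in their interior. Hence the normal cone of their intersection at $z$ is the sum of their normal cones. We can thus write $\xi=\zeta+\nu$, where

- $z$ maximizes $\langle\zeta,\cdot\rangle$ over $K$;
- $\langle\nu,z\rangle\ge0$, and $\nu_l=0$ whenever $|z_l|<1$.

It follows that $\sup_K\langle\zeta,\cdot\rangle\le\langle\xi,z\rangle\le n$, so $\zeta\in(n/\delta)\mathcal A(\mathcal C)$. By Lemma 6, there is $\zeta'\in\mathcal M_{q,t}$ with $\|\zeta-\zeta'\|_1\le n\Delta/\delta=\alpha n$. At most $\alpha n$ coordinates have $|\zeta_l-\zeta'_l|\ge1$. If $\xi$ is bad, then also $\zeta_l=\xi_l$ on all but $\alpha n$ coordinates. Therefore a bad $\xi$ differs from $\operatorname{sign}(\zeta')$ in at most $2\alpha n$ coordinates.

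Once $S_1,\dots,S_q$ are fixed, the coordinates of a point of $\mathcal M_{q,t}$ are polynomials of degree at most two in at most $2qt\kappa+\dim W\le2\alpha n$ variables. By Warren's bound, $\mathcal M_{q,t}$ has at most

$$e^{\alpha n}(8e/\alpha)^{2\alpha n}\le2^{0.24n}$$

sign vectors. Each is within Hamming distance $2\alpha n$ of at most $\sum_{j\le2\alpha n}\binom nj\le2^{0.15n}$ points of $\{\pm1\}^n$. So at most $2^{0.39n}<2^n$ vectors $\xi$ are bad. ∎

**Theorem 8.**

(a) $N=O(d\cdot\min\{\varepsilon^{-2},\sqrt k/\varepsilon,k^2,d\})$.

(b) If $\varepsilon\le1/\sqrt k$, then $N^*=O(d\cdot\min\{\sqrt{k\Lambda}/\varepsilon,\,d\})$, where $\Lambda=\ln(e/(k\varepsilon^2))$.

*Proof.* By Lemma 3(a), it suffices to construct embeddings. Facts (F1) and (F2) give all terms except $\sqrt k/\varepsilon$ and $\sqrt{k\Lambda}/\varepsilon$. The former is at least $\varepsilon^{-2}$ when $\varepsilon\ge1/\sqrt k$, so we assume $\varepsilon\le1/\sqrt k$ in both parts. Below, $C_0$ is an absolute constant, and $C_1$ is an absolute constant that is sufficiently large in terms of $C_0$. Consider a matrix with $n$ rows, where $400\kappa d\le n\le d^2$.

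(a) Let $\mathcal F=\{\mathrm{pa}_i\cup\{i\}:i\in[d]\}$. Take $t=1$ and $q=\lfloor\alpha n/(2\kappa)\rfloor\ge\alpha n/(4\kappa)$. There are at most $2^{d+q}\le e^{\alpha n}$ multisets of $q$ members of $\mathcal F$. The second term of $\Delta$ vanishes, so Lemma 7 gives a coloring with error

$$\delta(n)=C_0\sqrt\kappa\,d/n.$$

For $m=C_1d\sqrt\kappa/\varepsilon$ we have $m\ge400\kappa d$ and $\delta(m)\le\alpha\varepsilon/8$. Apply Lemma 4.

(b) Let $\mathcal F$ consist of all sets of size at most $\kappa$. Take

$$L=\ln\frac{en}{\kappa d},\qquad t=\Big\lceil\frac{d^2}n\Big\rceil,\qquad q=\Big\lfloor\frac{\alpha n}{2t\kappa L}\Big\rfloor .$$

We have $1\le L\le n/(\kappa d)$ and $d^2/n\le t\le2d^2/n$. Consequently $t\kappa\le d$ and $2t\kappa L\le4d\le\alpha n$. Thus $q\ge1$, and

$$\frac{\alpha n}{4\kappa L}\le qt\le\frac{\alpha n}{2\kappa L},\qquad q\ge\frac{\alpha n^2}{8d^2\kappa L}.$$

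Each $S_c$ has size at most $t\kappa$, which leaves at most $(ed/(t\kappa))^{t\kappa}\le e^{t\kappa L}$ possibilities for it. So there are at most $e^{qt\kappa L}\le e^{\alpha n}$ multisets. Both terms of $\Delta$ are $O(\sqrt{\kappa L}\,d/n)$, and Lemma 7 gives a coloring with error

$$\delta(n)=C_0\,\frac dn\sqrt{\kappa\ln\frac{en}{\kappa d}}.$$

The function $\sqrt n\,\delta(n)$ is nonincreasing for $n\ge\kappa d$. Let $m=C_1d\sqrt{\kappa\Lambda}/\varepsilon\ge400\kappa d$. Then

$$\ln\frac{em}{\kappa d}\le\ln(eC_1)+\tfrac12\ln\Lambda+\tfrac12\Lambda\le\Lambda\ln(e^2C_1).$$

Hence $\delta(m)\le\varepsilon C_0\sqrt{\ln(e^2C_1)}/C_1\le\alpha\varepsilon/8$, and Lemma 4 completes the proof. ∎

Since $k\varepsilon^2\Lambda\le1$, the bound in (b) is never worse than $O(d/\varepsilon^2)$. Each round of the construction is a semidefinite program with two matrix inequalities per member of $\mathcal F$. A random objective succeeds with probability at least $1-2^{-0.6n}$.

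The coreset of part (b) can be used to choose the graph as well as its parameters.

**Corollary 9.** Let $\varepsilon\le1/2$, and let $w$ be an $\varepsilon$-coreset for all graphs of in-degree at most $k$. Fix any class of such graphs and any penalty $\mathrm{pen}(\mathcal G,\gamma)\ge0$. A minimizer $(\mathcal G,\gamma)$ of $f_{\mathcal G}(w,\gamma)+\mathrm{pen}(\mathcal G,\gamma)$ over the class is a $(1+4\varepsilon)$-approximate minimizer of $f_{\mathcal G}(\mathbf 1,\gamma)+\mathrm{pen}(\mathcal G,\gamma)$.

*Proof.* The two objectives agree within $1\pm\varepsilon$ everywhere. The approximation ratio is therefore at most $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$. ∎

## 4 Negative Results on Coresets for Sparse DNs

Can these coresets be made smaller? First, $N\ge d$ always holds. Indeed, take $X=I_d$, as in Mai et al. (2023), and let $\mathcal G$ be a directed cycle. Lemma 3(b) forces every weight to be positive.

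For stronger bounds we use complete bipartite graphs, a standard kind of hard instance for sparsification. A *block of order $b$* consists of two disjoint sets $\mathcal L,\mathcal R$ of $b$ variables and the $b^2$ rows $e_i+e_j$ with $(i,j)\in\mathcal L\times\mathcal R$. Our data matrices consist of blocks on disjoint sets of variables, and all remaining columns are zero. A pair $(i,j)$ is *dropped* if its row has weight zero.

**Lemma 10.** Let $w$ be an $\varepsilon$-coreset for $\mathcal G$. Let $I\subseteq\mathcal L$ and $J\subseteq\mathcal R$ be nonempty, with $I\cup J$ contained in a parent set. If all pairs in $I\times J$ are dropped, then $|I||J|\le(\varepsilon b)^2$.

*Proof.* Let $v_\pm=\mathbf 1_I/\sqrt{|I|}\pm\mathbf 1_J/\sqrt{|J|}$ and $s=\sqrt{|I||J|}$. Then $\|Xv_\pm\|^2=2b\pm2s$. No retained row meets both $I$ and $J$, so $\|Xv_+\|_w=\|Xv_-\|_w$. Lemma 3(b) gives $(1-\varepsilon)(b+s)\le(1+\varepsilon)(b-s)$, that is, $s\le\varepsilon b$. ∎

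**Theorem 11.** $N=\Omega(dB)$, where $B=\min\{\varepsilon^{-2},\sqrt k/\varepsilon,k^2,d\}$.

*Proof.* If $\min\{k,\varepsilon^{-2}\}<4$, then $B\le9$ and the bound $N\ge d$ suffices. Otherwise set

$$h=\Big\lfloor\frac{\min\{k,\varepsilon^{-2}\}}4\Big\rfloor,\qquad r=\Big\lfloor\min\Big\{h,\frac1{2\varepsilon\sqrt h},\frac d{3h}\Big\}\Big\rfloor,\qquad b=hr.$$

Both $h$ and $r$ are at least one. Since $h\ge\min\{k,\varepsilon^{-2}\}/8$, we get

$$b\ge\tfrac12\min\Big\{h^2,\frac{\sqrt h}{2\varepsilon},\frac d3\Big\}\ge\frac B{128}.$$

Form $\lfloor d/(3b)\rfloor\ge d/(6b)$ disjoint groups of $3b$ variables. Each group holds a block of order $b$ and $b$ spare variables. Split each side of the block into $r$ parts of size $h$. There are $r^2\le b$ ways to choose one part from each side. Make the union of each such choice the parent set of its own spare variable. All other nodes have no parents, so the in-degree is $2h\le k$.

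By Lemma 10 with $|I|=1$, each $i\in\mathcal L$ has at most $(\varepsilon b)^2\le h/4$ dropped pairs in each part of $\mathcal R$. So every block retains at least $3b^2/4$ rows, and the coreset has size at least $db/8$. ∎

This completes the proof of (1). With (F1), it also gives $N^*=\Theta(d/\varepsilon^2)$ for $\varepsilon\ge1/\sqrt k$.

For $N^*$, the parent sets may be chosen after seeing the coreset. The counting argument of Kővári et al. (1954) then finds a larger dropped rectangle.

**Theorem 12.** Let $k\ge2$ and $\varepsilon\le1/\sqrt k$. Then $N^*=\Omega(dB)$, where $B=\min\{\sqrt{k\min\{\Lambda,k\}}/\varepsilon,\ d\}$.

*Proof.* Suppose that positive integers $b,h,t$ satisfy

$$h+t\le k,\qquad 2h4^t\le b\le d/2,\qquad(\varepsilon b)^2<ht.\tag{3}$$

Take $\lfloor d/(2b)\rfloor\ge d/(4b)$ blocks of order $b$, and assume that one of them retains at most $b^2/4$ rows. Then at least $b/2$ indices $i\in\mathcal L$ have at least $b/2$ dropped pairs.

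Let $J$ be a uniformly random $t$-subset of $\mathcal R$. Since $t\le b/4$, each such $i$ has all of $\{i\}\times J$ dropped with probability at least $((b/2-t)/b)^t\ge4^{-t}$. For some $J$, this happens for at least $4^{-t}b/2\ge h$ indices. We obtain a dropped rectangle $I\times J$ with $|I|=h$ and $|J|=t$. Because $h+t\le k<d$, the set $I\cup J$ is a parent set in some graph of in-degree at most $k$. This contradicts Lemma 10. Hence $N^*\ge db/16$.

It remains to satisfy (3) with $b=\Omega(B)$. As $N^*\ge d$, we may assume $B\ge2^{17}$. Note that $B\ge k$, and that

$$(\varepsilon B)^2\le k\min\{k,\ 1+2\ln(B/k)\}.\tag{4}$$

Inequality (4) is clear if $(\varepsilon B)^2\le k$. Otherwise $1/(k\varepsilon^2)<(B/k)^2$, so $\Lambda\le1+2\ln(B/k)$, and (4) follows from the definition of $B$. Now set

$$b=\lfloor B/2^{11}\rfloor,\quad h=\lceil k/2^{17}\rceil,\quad t_0=\lfloor\log_4(b/(2h))\rfloor,\quad t=\min\{t_0,\lfloor k/2\rfloor\}.$$

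We have $b\ge B/2^{12}$ and $h\le\min\{k,B/2^{16}\}$, so $b/(2h)\ge\max\{8,2^{-13}B/k\}$. Thus $t_0\ge1$ and $B/k\le2^{2t_0+15}\le2^{17t_0}$, which gives $1+2\ln(B/k)\le25t_0$. Also $k\le3\lfloor k/2\rfloor$. By (4),

$$(\varepsilon b)^2\le25kt/2^{22}\le25ht/32<ht.$$

The other conditions in (3) hold by construction. ∎

## 5 Why Constant In-Degree Needs No Logarithm

The logarithm in Theorem 12 stops growing at $\Lambda=k$. This suggests that the size should be linear in $1/\varepsilon$ when $k$ is fixed. We prove this by expanding all sparse combinations of the columns in a common system of random residual vectors. The device of planting a small set inside a random set is familiar from work on sunflowers (Alweiss et al., 2021).

We need two results on Gaussian measure.

- **(F3)** There is an absolute constant $\eta\in(0,1)$ such that the following holds for all sufficiently large $n$. Let $H\subseteq\mathbb R^n$ be a subspace of codimension at most $\eta n$. Let $K\subseteq H$ be closed, convex and symmetric, with standard Gaussian measure at least $e^{-\eta n}$ in $H$. Then some point of $K\cap[-1,1]^n$ has at least $\eta n$ entries $\pm1$ (Rothvoss, 2017, Lemma 9 of the arXiv version).
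- **(F4)** Under a centered Gaussian measure, an intersection of closed symmetric convex sets has measure at least the product of their measures (Royen, 2014). This extends to countable families by taking limits.

**Theorem 13.** $N^*=O(dk^{3/2}/\varepsilon)$.

*Proof.* Let $\mathcal F$ consist of all sets of size at most $\kappa$, and keep the notation $u_l,a_i,V_S$ of Section 3. By Lemma 4, it suffices to find an $(\eta,O(\kappa^{3/2}d/n))$-coloring for all sufficiently large $n$. Put $E_z=\sum_lz_lu_lu_l^T$. We have to bound $|x^TE_zx|$ for unit vectors $x\in V_S$ with $|S|\le\kappa$.

*Step 1: the expansion.* For $T\subseteq[d]$, let $P_T$ be the orthogonal projection onto $V_T$. Let $r_i(T)$ be the normalization of $(I-P_T)a_i$, or zero if this vector vanishes. For $s\ge0$, let $T_s$ contain each index independently with probability $16^{-(s+1)}$. Define

$$\Phi_s=\mathbb EP_{T_s},\qquad G_0=I,\qquad G_{s+1}=G_s\Phi_s.$$

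Since $0\preceq\Phi_s\preceq I$ and $\operatorname{tr}\Phi_s\le16^{-(s+1)}d$, we have $\|G_s\|\le1$ and $\|G_s\|_F^2\le16^{-s}d$. Telescoping gives $x=\sum_{s\ge0}G_s(I-\Phi_s)x$.

Write $S=\{i_1,i_2,\dots\}$ and $r_{s,c}=r_{i_c}(T_s\cup\{i_1,\dots,i_{c-1}\})$. The nonzero $r_{s,c}$ form an orthonormal basis of the orthogonal complement of $V_{T_s}$ in $V_{T_s\cup S}$. Therefore

$$x=\sum_{s\ge0}\mathbb E\sum_{c\le|S|}\langle x,r_{s,c}\rangle\,G_sr_{s,c},\qquad\sum_c\langle x,r_{s,c}\rangle^2\le1.\tag{5}$$

Let $\omega_{s,i}=G_sr_i(T_s)$, and let primed vectors come from an independent copy of the random sets. With $p=p_{s,s'}=8\kappa(s+s'+2)$, define the seminorms

$$\psi_{s,s',i,j}(z)=\big(\mathbb E\,|\omega_{s,i}^TE_z\,\omega'_{s',j}|^{p}\big)^{1/p}.$$

Adding at most $\kappa$ fixed indices to $T_s$ has the same effect as conditioning $T_s$ to contain them. Doing so for both random sets conditions on an event of probability at least $16^{-\kappa(s+s'+2)}=2^{-p/2}$. Hence the $L_p$ norm of $(G_sr_{s,c})^TE_zG_{s'}r'_{s',c'}$ is at most $\sqrt2\max_{i,j}\psi_{s,s',i,j}(z)$, and so is its $L_2$ norm. Inserting (5) on both sides of $E_z$ and applying Cauchy–Schwarz to the at most $\kappa^2$ pairs $(c,c')$ yields

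$$|x^TE_zx|\le\sqrt2\,\kappa\sum_{s,s'\ge0}\max_{i,j}\psi_{s,s',i,j}(z).\tag{6}$$

The right side does not depend on $x$ or $S$.

*Step 2: the subspace.* Define

$$\tau_l=\sum_{s\ge0}2^{-s}\Big(16^s\|G_s^Tu_l\|^2+\sum_{i=1}^d\mathbb E\langle u_l,\omega_{s,i}\rangle^2\Big).$$

From $\sum_lu_lu_l^T=I$ we get $\sum_l\tau_l\le4d$. Call $l$ *light* if $\tau_l\le\tau:=8d/(\eta n)$. All but at most $\eta n/2$ indices are light, and the light ones satisfy

$$\|G_s^Tu_l\|^2\le8^{-s}\tau,\qquad\sum_i\mathbb E\langle u_l,\omega_{s,i}\rangle^2\le2^s\tau.\tag{7}$$

On vectors supported on light indices, the map $z\mapsto G_s^TE_zG_{s'}$ thus has squared Hilbert–Schmidt norm at most $n8^{-(s+s')}\tau^2$. So at most $2^{-(s+s')}\eta n/8$ of its singular values exceed

$$\sigma_{s,s'}=\sqrt{8/\eta}\;2^{-(s+s')}\tau .$$

Let $H$ consist of the vectors that are supported on light indices and orthogonal to the corresponding right singular vectors for all $s,s'$. Its codimension is at most $\eta n/2+\eta n/2$. For $z\in H$ we have $\|G_s^TE_zG_{s'}\|_F\le\sigma_{s,s'}\|z\|$.

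*Step 3: the measure.* Let $g$ be a standard Gaussian vector in $H$. Fix $s,s'$ and write $\sigma=\sigma_{s,s'}$. Given the random sets, $\omega_{s,i}^TE_g\,\omega'_{s',j}$ is a centered Gaussian whose variance $v_{ij}$ satisfies

$$v_{ij}\le\sigma^2\qquad\text{and}\qquad v_{ij}\le\sum_{l\text{ light}}\langle u_l,\omega_{s,i}\rangle^2\langle u_l,\omega'_{s',j}\rangle^2.$$

By independence and (7),

$$\sum_{i,j}\mathbb Ev_{ij}\le n2^{s+s'}\tau^2=8^{s+s'}\sigma^2\eta n/8.$$

The $p$th moment of this Gaussian is at most $(pv_{ij})^{p/2}\le p^{p/2}\sigma^{p-2}v_{ij}$. Markov's inequality gives

$$\pi_{s,s',i,j}:=\Pr\big[\psi_{s,s',i,j}(g)>2\sqrt p\,\sigma\big]\le2^{-p}\,\mathbb Ev_{ij}/\sigma^2\le\tfrac12 .$$

Summing over all four indices,

$$\sum\pi_{s,s',i,j}\le\frac{\eta n}8\sum_{s,s'}8^{s+s'}2^{-8(s+s'+2)}\le\frac{\eta n}2.$$

Let $K$ be the set of $z\in H$ with $\psi_{s,s',i,j}(z)\le2\sqrt{p_{s,s'}}\,\sigma_{s,s'}$ for all $s,s',i,j$. By (F4) and the inequality $1-y\ge e^{-2y}$ for $0\le y\le\frac12$, it has Gaussian measure at least $e^{-\eta n}$.

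Now (F3) provides $z\in K\cap[-1,1]^n$ with at least $\eta n$ entries $\pm1$. By (6), its error is at most

$$2\sqrt2\,\kappa\sum_{s,s'}\sqrt{8\kappa(s+s'+2)}\;\sigma_{s,s'}=O(\kappa^{3/2}d/n).\qquad∎$$

Theorems 8(b), 12 and 13 together prove (2).

## 6 Illustration

We report no experiments. Instead, we evaluate the bounds to answer two questions. **(Q1)** How much does sparsity save? **(Q2)** What does it cost not to know the graph?

The table takes $\varepsilon=d^{-1/2}$. At this accuracy the bound of Molina et al. is $O(d^2\log d)$, and spectral sparsification gives $O(d^2)$. "Earlier" refers to the better of (F1) and (F2).

| In-degree $k$ | $N$, earlier | $N$, here | $N^*$, earlier | $N^*$, here |
|---|---|---|---|---|
| constant, at least 2 | $O(d)$ | $\Theta(d)$ | $O(d^2)$ | $\Theta(d^{3/2})$ |
| $\lceil\log d\rceil$ | $O(d\log^2d)$ | $\Theta(d\log^2d)$ | $O(d^2)$ | $\Theta(d^{3/2}\log d)$ |
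| $\lceil\sqrt d\rceil$ | $O(d^2)$ | $\Theta(d^{7/4})$ | $O(d^2)$ | $\Theta(d^{7/4}\sqrt{\log d})$ |

For **(Q1)**, the saving can be polynomial in $d$, whether or not the graph is known. For **(Q2)**, an unknown graph costs a polynomial factor in the first two rows, but only $\Theta(\sqrt{\log d})$ in the last.

## 7 Conclusions

We asked whether sparse Gaussian DNs can be trained on fewer observations than a subspace embedding requires. They can as soon as $k$ is small compared with both $\varepsilon^{-2}$ and $\varepsilon^2d^2$. For a given graph, we determined the optimal worst-case coreset size for every in-degree and accuracy. For structure learning with $k\ge2$, we determined it whenever $\varepsilon\ge2^{-k}$ or $k$ is constant, and within a factor $O(\Lambda^{1/4})$ otherwise.

Two questions remain open. Replacing $k^{3/2}$ by $k$ in Theorem 13 would close the gap in (2). Our constructions are also much slower than leverage score sampling, and the program behind Theorem 8(b) has $d^{O(k)}$ constraints. It would be useful to reach the same sizes in nearly linear time.
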